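# Multivariate Probability Calibration with Isotonic Linear Models Needs Nearly Exponentially Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A function that fuses the scores of $M$ classifiers into one probability is often required to be coordinate-wise non-decreasing. Isotonic Bernstein polynomials guarantee this with exponentially many coefficients. Without the constraint, $\exp(O(\sqrt M\log M))$ features approximate every isotonic function of independent scores to any fixed accuracy. We prove that no choice of features keeps this saving once the constraint is imposed. For every linear space of dimension $\exp(o(M/\log M))$, there is an isotonic target on which the best isotonic member of the space is asymptotically no better than the constant $1/2$. Hence $\exp(M^{1+o(1)})$ features are necessary and sufficient. The lower bound also covers kernel machines and ensembles of learned features, with their norm in place of the dimension. It implies that isotonic polynomial approximation needs degree $M^{1-o(1)}$, in contrast with the degree $O(\sqrt M)$ of the Bshouty–Tamon theorem.

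## 1 Introduction

Many decision systems combine several classifiers and must report a single class membership probability. It is natural to demand that raising any one score never lowers this probability. A standard way to guarantee this is to take a linear combination of basis functions and to constrain its coefficients. Training is then a convex program, and every feasible solution is isotonic on the whole domain.

Wang and Liu [2020] follow this route with tensor-product Bernstein polynomials and prove that their model is universally flexible. With $M$ classifiers and degree $K$, however, the model has $(K+1)^M$ coefficients.

There is good reason to hope for a much smaller model. Bshouty and Tamon [1996] showed that isotonic functions of $M$ independent bits are close to polynomials of degree $O(\sqrt M)$. A space of dimension $\exp(O(\sqrt M\log M))$ thus approximates all of them, although the approximants need not be isotonic. Can a model of about this size be both flexible and isotonic?

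We show that it cannot. Our contributions are the following. Firstly, the isotonic members of a space of dimension $\exp(cM/\log M)$ have worst-case squared error at least $1/4-\epsilon$, where $c>0$ depends only on $\epsilon$. Since the constant $1/2$ achieves $1/4$, the failure is essentially complete. The Bernstein model is therefore optimal among all constrained linear models, up to logarithmic factors in the exponent. Secondly, the bound is robust. It holds for any method of enforcing the constraint, for fits that violate isotonicity by as much as $1$, and for norm-bounded models whose features are selected after seeing the target.

We write $[m]\triangleq\{1,\dots,m\}$ and identify points of $\{0,1\}^m$ with subsets of $[m]$. Inequalities between vectors are coordinate-wise, and "isotonic" means coordinate-wise non-decreasing. The symbols $\mathbb P$, $\mathbb E$ and $\mathbb I$ denote probability, expectation and the indicator. Logarithms are natural.

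## 2 Problem Formulation

Let $Y\in\{0,1\}$ be the label, $\mathbf S\in[0,1]^M$ the score vector, and $f(\mathbf s)\triangleq\mathbb P[Y=1\mid\mathbf S=\mathbf s]$ the calibrating function. We take $\mathbf S$ uniform, which is the case of independent continuous scores after the rank transformation. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to this distribution.

Let $\mathcal F$ be the set of isotonic Borel functions $[0,1]^M\to[0,1]$. The excess Brier score of a predictor $g$ is $\|g-f\|_2^2$. We call $g$ *admissible* if

$$g(\mathbf s)\le g(\mathbf t)+1\qquad\text{whenever }\mathbf s\le\mathbf t.\tag{1}$$

Every isotonic function is admissible, whatever its range. So is every $[0,1]$-valued function. A lower bound for admissible fits thus applies to each of the two usual constraints separately.

Fix $\alpha\ge1$. A *model of size $N$* is a set $\mathcal G$ of one of two types.

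**(A) Fixed features.** $\mathcal G$ is a linear space of integrable functions on $[0,1]^M$, of dimension at most $N$. The coefficients are unrestricted.

**(B) Selected features.** A feature map is a Borel map from $[0,1]^M$ to the unit ball of $\ell_2$. For a dictionary $\mathcal D$ of at most $2^{M^\alpha}$ feature maps,

$$\mathcal G=\mathcal G(\mathcal D,N)\triangleq\Big\{\sum_{\phi\in\mathcal D}\langle\beta_\phi,\phi(\cdot)\rangle:\ \sum_{\phi\in\mathcal D}\|\beta_\phi\|\le N\Big\}.\tag{2}$$

With one feature map, (2) is a ball in a reproducing kernel Hilbert space. With scalar maps, it covers all ensembles of total weight at most $N$ whose base learners are bounded by $1$ and stored in $M^\alpha$ bits.

Finally, let $N_\epsilon(M)$ be the least dimension of a linear space whose isotonic members approximate every $f\in\mathcal F$ with squared error at most $\epsilon$.

## 3 Related Work

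### 3.1 Constrained Models

Besides Bernstein polynomials, models with guaranteed isotonicity include interpolated look-up tables [Gupta *et al.*, 2016], ensembles of small tables [Canini *et al.*, 2016], sum-of-squares polynomials [Curmei and Hall, 2020] and constrained kernel machines [Aubin-Frankowski and Szabó, 2020]. The best error attainable with a given number of features and a shape constraint is a shape-preserving width. Konovalov and Leviatan [2003] studied such widths on an interval.

### 3.2 Unconstrained Approximation

Kunsch [2019] and Harms and Yoshida [2022] extended the Bshouty–Tamon approach to continuous variables. An unconstrained fit can be made isotonic afterwards by a nonlinear correction [Westling *et al.*, 2020]. On the Boolean cube, this idea gives isotonic learners with running time $\exp(\tilde O(\sqrt M))$ [Lange *et al.*, 2022; Lange and Vasilyan, 2023].

Information-theoretic lower bounds are of order $\exp(\Omega(\sqrt M))$ [Blum *et al.*, 1998; Black, 2023]. They apply to unconstrained methods too, so they cannot detect a cost of the constraint. The exponential bound of Hinrichs *et al.* [2011] concerns deterministic algorithms that query function values, and does not restrict the dimension of a model. To our knowledge, no earlier lower bound on $N_\epsilon(M)$ for fixed $\epsilon$ exceeds $\exp(\tilde O(\sqrt M))$.

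### 3.3 Proof Techniques

Our target is built from the random formulas of Talagrand [1996]. Their use as selectors, and the combination of terms with clauses, come from lower bounds for monotonicity testing [Belovs and Blais, 2016; Chen *et al.*, 2017]. The passage from a small model to a low-degree polynomial is in the spirit of Razborov [2003] and Sherstov [2011]. Lemma 3(II) is the argument of Nisan and Szegedy [1994]. The main new step is Lemma 5, which turns isotonicity into boundedness on very atypical inputs.

## 4 Methodology

### 4.1 Sufficient Model Sizes

We first record two upper bounds by standard arguments. Part (I) quantifies the flexibility theorem of Wang and Liu [2020] using Bernstein–Durrmeyer coefficients. Part (II) is the Bshouty–Tamon argument.

**Theorem 1.** *Let $0<\epsilon<1$.*

*(I) For $K=\lceil16M^2/\epsilon^2\rceil$, every $f\in\mathcal F$ is approximated with squared error at most $\epsilon$ by a degree-$(K,\dots,K)$ Bernstein polynomial with isotonic coefficients in $[0,1]$.*

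*(II) Without constraints, a linear space of dimension at most $(M\lceil2M/\epsilon\rceil)^{\lceil\sqrt M/\epsilon\rceil}$ achieves the same error for all $f\in\mathcal F$.*

*Proof.* (I) Independently for each $i$, draw $C_i\sim\mathrm{Bin}(K,S_i)$ and then $S_i'\sim\mathrm{Beta}(C_i+1,K-C_i+1)$. The pair $(S_i,S_i')$ is exchangeable. The coefficients $\beta_{\mathbf c}\triangleq\mathbb E[f(\mathbf S')\mid\mathbf C=\mathbf c]$ are isotonic, because these Beta laws increase stochastically with $C_i$. Their Bernstein polynomial is $\mathbb E[f(\mathbf S')\mid\mathbf S=\mathbf s]$. Direct calculation gives

$$\mathbb E[(S_i'-s)^2\mid S_i=s]=\frac{2(K-3)s(1-s)+2}{(K+2)(K+3)}\le\frac1K .$$

By Chebyshev's inequality, a fixed threshold separates $S_i$ from $S_i'$ with probability at most $2\int_0^\infty\min\{1,1/(Ku^2)\}\,\mathrm du=4/\sqrt K$. In each coordinate, $f$ is a mixture of threshold indicators. Replacing one coordinate at a time gives $\mathbb E|f(\mathbf S)-f(\mathbf S')|\le4M/\sqrt K\le\epsilon$. This also bounds the squared error.

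(II) Let $q=\lceil2M/\epsilon\rceil$, and let $\tilde f\in\mathcal F$ be the average of $f$ over grid cells of side $1/q$. The same replacement argument gives $\|f-\tilde f\|_2^2\le M/q$.

For non-decreasing $\varphi:[0,1]\to[0,1]$ and independent uniform $U,U'$, we have $\operatorname{Var}\varphi(U)\le\frac12\mathbb E|\varphi(U)-\varphi(U')|=\mathbb E[\varphi(U)(2U-1)]$. Hence the orthogonal ANOVA decomposition $\tilde f=\sum_{J\subseteq[M]}\tilde f_J$ satisfies

$$\sum_J|J|\,\|\tilde f_J\|_2^2=\sum_i\mathbb E\operatorname{Var}_i\tilde f\le\mathbb E\Big[(\tilde f-\tfrac12)\sum_i(2S_i-1)\Big]\le\frac{\sqrt M}2 .$$

Discarding the terms with $|J|>d\triangleq\lceil\sqrt M/\epsilon\rceil$ adds at most $\epsilon/2$ to the squared error. The remaining terms lie in a fixed space of dimension at most $(Mq)^d$. □

### 4.2 A Random Calibrating Function

The target will read a large random table. One group of scores selects a few rows, a second selects a few columns, and a third selects a block of bits within each entry. Lowering the first group removes a row, and raising the second removes a column. A point that reads an entry therefore lies between two points that do not. This will force an admissible fit to stay bounded for every content of the block. In a small model the fit also has low degree in the block, and the two properties together leave it almost uncorrelated with the target.

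Fix $0<\epsilon<1/10$. We choose constants $\lambda,\eta,\theta,\gamma,c$ in this order, each depending only on $\epsilon$, $\alpha$ and its predecessors. The integer $\lambda$ is large, and the others lie in $(0,1/4)$ and are small. Then $M$ is taken large. All $o(1)$ terms refer to $M\to\infty$ and are uniform over models and fits.

Define $\kappa>0$ by $(1-e^{-\kappa})^\lambda=(\log2)/\lambda$, and put

$$m=\lfloor M/3\rfloor,\qquad w=\lfloor\eta\sqrt m\rfloor,\qquad k=\Big\lfloor\frac{\gamma\sqrt m}{\log m}\Big\rfloor,\qquad N=\exp\frac{cM}{\log M},$$

$$\Lambda=\lceil k^2/\theta\rceil,\qquad\rho=\kappa/\Lambda,\qquad R=\lambda2^w,\qquad L=\Lambda2^w .$$

Note that $kw\sim\gamma\eta m/\log m$, $\Lambda=o(m)$ and $\rho=o(1)$.

Thresholding the first $3m$ scores at $1/2$ gives a uniform point $p=(a,b,x)$, where $a,b,x\subseteq[m]$. Given $w$-element subsets $T_1,\dots,T_R$ and $U_1,\dots,U_L$ of $[m]$, define

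$$A(a)=\{i:T_i\subseteq a\},\qquad B(b)=\{j:T_j\cap b=\emptyset\},\qquad I(x)=\{t:U_t\subseteq x\}.$$

Let the table $\mathbf Z=(Z_{ijt})_{i,j\in[R],\,t\in[L]}$ consist of independent Bernoulli$(\rho)$ bits. The target is

$$f_{\mathbf Z}(p)\triangleq\max_{i\in A(a)}\ \min_{j\in B(b)}\ \max_{t\in I(x)}Z_{ijt},\tag{3}$$

where an empty maximum is $0$ and an empty minimum is $1$. It is isotonic, because $A$ and $I$ increase with $p$ while $B$ decreases.

From now on, $\mathbb E$ averages over $\mathbf Z$ and $\mathbb E_p$ averages over $p$. Let $\mu(p)\triangleq\mathbb Ef_{\mathbf Z}(p)$. Call $p$ *regular* if:

- $|A(a)|$ and $|B(b)|$ are within $\lambda^{2/3}$ of $\lambda$;
- $|I(x)|$ is within $\sqrt\eta\,\Lambda$ of $\Lambda$;
- the sets $T_i$, $i\in A(a)$, are pairwise disjoint, and so are the sets $T_j$, $j\in B(b)$.

**Lemma 1.** *If $\lambda$ is large and $\eta$ is small, the sets $T_i$ and $U_t$ can be chosen so that*

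*(I) any $k+1$ of the sets $U_t$ cover at least $kw/2$ elements;*

*(II) $p$ is regular with probability at least $1-\epsilon/2$;*

*(III) $|\mu(p)-1/2|\le\epsilon$ for every regular $p$.*

*Proof.* Draw all the sets independently and uniformly.

(I) Reveal $k+1$ given sets one element at a time. Each element repeats an earlier one with conditional probability at most $\tau\triangleq2(k+1)w/m=o(1)$. At least half of the elements are repeats with probability at most $(2\sqrt\tau)^{(k+1)w}$. As $L\le4^w$, a union bound shows that (I) fails with probability at most $(8\sqrt\tau)^{(k+1)w}=o(1)$.

(II) Let $\nu$ be the size of the intersection of two of the random sets. Counting their common subsets gives $\mathbb E2^\nu\le(1+w/m)^w\le1+2\eta^2$. Both sets lie in $a$ with probability $2^{\nu-2w}$. Averaged over $p$ and the sets, $(|A(a)|-\lambda)^2$ is therefore at most $\lambda+2\eta^2\lambda^2$, and $(|I(x)|/\Lambda-1)^2$ is at most $1/\Lambda+2\eta^2$. Since $2^\nu\mathbb I\{\nu\ge1\}\le2(2^\nu-1)$, the average number of intersecting pairs indexed by $A(a)$ is at most $4\eta^2\lambda^2$.

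By Markov's inequality, some choice of the sets satisfies (I) and these three bounds multiplied by $4$, now averaged over $p$ only. Also, $B(b)$ has the same distribution as $A(a)$. So $p$ is irregular with probability at most $8\lambda^{-1/3}+48\eta^2\lambda^2+8\eta+o(1)$, which we can make at most $\epsilon/2$.

(III) By independence,

$$1-\mu(p)=\Big(1-\big(1-(1-\rho)^{|I(x)|}\big)^{|B(b)|}\Big)^{|A(a)|}.$$

Let $M\to\infty$ and then $\eta\to0$. Uniformly over regular points, $(1-\rho)^{|I(x)|}$ tends to $e^{-\kappa}$. Moreover,

$$(1-e^{-\kappa})^{|B(b)|}=\frac{\log2}{\lambda}\exp\big(O(\lambda^{-1/3}\log\lambda)\big).$$

The resulting expression tends to $1/2$ as $\lambda\to\infty$. □

We fix these sets. The distribution of $f_{\mathbf Z}$ does not depend on any model.

### 4.3 Small Models Have Low Degree

Fix a model $\mathcal G$ of size $N$. For each table $\mathbf z$, let $g_{\mathbf z}\in\mathcal G$ be any admissible function with $\|g_{\mathbf z}\|_1\le3$.

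We replace every function and feature map by its conditional expectation given $p$, keeping the same names. This operation is linear and does not increase norms. It preserves (1), since the first $3m$ scores can be written as $(p+\mathbf U)/2$ with $\mathbf U$ uniform and independent of $p$. In particular, we now have $|g_{\mathbf z}(p)|\le3\cdot2^M$.

Both model types have the following property: *there is a set $\Omega$ of probability at least $1-1/N$, and a dictionary $\mathcal D$ of at most $2^{M^\alpha}$ feature maps, such that every $g_{\mathbf z}$ agrees on $\Omega$ with a member of $\mathcal G(\mathcal D,3N^3)$.*

This is immediate for type (B). For type (A), Auerbach's lemma provides a basis $v_1,\dots,v_d$ with $\|v_i\|_1=1$ in which every coefficient of any $g$ is at most $\|g\|_1$ in absolute value. Take $\Omega=\{\sum_i|v_i|\le N^2\}$ and the single feature map $N^{-2}\mathbb I_\Omega\cdot(v_1,\dots,v_d)$.

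Next we expand the fit in the bits of the table. For a set $P$ of table positions, let

$$\chi_P(\mathbf z)\triangleq\prod_{u\in P}\frac{z_u-\rho}{\sqrt{\rho(1-\rho)}},\qquad\hat g_p(P)\triangleq\mathbb E[g_{\mathbf Z}(p)\chi_P(\mathbf Z)].$$

The functions $\chi_P$ form an orthonormal basis, and $\|\chi_P\|_\infty\le\rho^{-|P|/2}$.

Given $x$, the *block* of a pair $e=(i,j)$ is the set of positions $\{e\}\times I(x)$. Put $D=4\lambda^2$. Let $\mathcal P(x)$ consist of the sets $P$ that lie in a union of at most $D$ blocks and have more than $k$ elements in some block. Define

$$\delta(p)\triangleq\sum_{P\in\mathcal P(x)}|\hat g_p(P)|\,\|\chi_P\|_\infty$$

if $p\in\Omega$ and $|I(x)|\le2\Lambda$, and $\delta(p)\triangleq0$ otherwise.

We use hypercontractivity [O'Donnell, 2014, Theorem 10.21]. If $X$ is a polynomial of degree at most $d$ in independent Bernoulli$(\rho)$ bits, $\rho\le1/2$ and $q\ge2$, then

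$$(\mathbb E\|X\|^q)^{1/q}\le(q/\rho)^{d/2}\,(\mathbb E\|X\|^2)^{1/2}.\tag{4}$$

The $\ell_2$-valued case follows from the scalar case by Minkowski's inequality.

**Lemma 2.** *If $\gamma$ and then $c$ are small enough, $\mathbb E_p\delta(p)\le2^{-kw/8}$.*

*Proof.* When $|I(x)|\le2\Lambda$, the family $\mathcal P(x)$ has at most $R^{2D}4^{D\Lambda}$ members, each of size at most $2D\Lambda$. If $\delta(p)>0$, let $P(p)$ be a member that maximizes $|\hat g_p(P)|$, and let $\sigma(p)$ be the sign of this coefficient. Otherwise let $\sigma(p)=0$ and $P(p)=\emptyset$. Then

$$\mathbb E_p\delta(p)\le R^{2D}(4/\rho)^{D\Lambda}\;\mathbb E\,\mathbb E_p\big[\sigma(p)\chi_{P(p)}(\mathbf Z)g_{\mathbf Z}(p)\big].$$

The last expectation is at most $3N^3\,\mathbb E\max_{\phi\in\mathcal D}\|X_\phi\|$, where

$$X_\phi\triangleq\mathbb E_p\big[\sigma(p)\chi_{P(p)}(\mathbf Z)\phi(p)\big].$$

The coefficient of $\chi_P$ in $X_\phi$ has norm at most $\pi_P\triangleq\mathbb P_p[\sigma(p)\ne0,\ P(p)=P]$. This event forces $x$ to contain $k+1$ specified sets $U_t$. Lemma 1(I) therefore gives $\pi_P\le2^{-kw/2}$. As $\sum_P\pi_P\le1$, we obtain $\mathbb E\|X_\phi\|^2\le2^{-kw/2}$.

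Apply (4) with $q=M^\alpha$, for which $|\mathcal D|^{1/q}\le2$. This gives $\mathbb E\max_\phi\|X_\phi\|\le2(M^\alpha/\rho)^{D\Lambda}2^{-kw/4}$. Hence

$$\mathbb E_p\delta(p)\le6N^3R^{2D}(4M^\alpha/\rho^2)^{D\Lambda}\,2^{-kw/4}.$$

Here $\log R=o(kw)$ and $\log N\sim\frac{3c}{\gamma\eta}kw$. Also,

$$D\Lambda\log(4M^\alpha/\rho^2)\le(\alpha+3)D\Lambda\log m\sim\frac{(\alpha+3)D\gamma}{\theta\eta}\,kw .$$

For small $\gamma$ and $c$, the factor in front of $2^{-kw/4}$ is thus at most $2^{kw/8}$. □

We also require $\gamma\le\eta/30$, so that

$$\Gamma\triangleq m^{2k}\le2^{w/8}.\tag{5}$$

### 4.4 Admissible Fits Are Bounded

We need two elementary lemmas.

**Lemma 3.** *Let $H$ be a polynomial of degree at most $k$ in $\ell$ independent Bernoulli$(\rho)$ bits, where $\Lambda/2\le\ell\le2\Lambda$. Let $h$ be the maximum of the bits. Then*

*(I) $\max|H-\mathbb EH|\le\Gamma\,\mathbb E|H-\mathbb EH|$;*

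*(II) $|\operatorname{Cov}(H,h)|\le4\kappa\theta\max|H|$.*

*Proof.* (I) For nonempty $P$, the coefficient of $\chi_P$ in $H$ has absolute value at most $\|\chi_P\|_\infty\mathbb E|H-\mathbb EH|$. The claim follows from $\sum_{|P|\le k}\|\chi_P\|_\infty^2\le(1+\ell/\rho)^k\le\Gamma$.

(II) Let $V$ be the sum of the bits. Given $V=v$, a product of $j$ distinct bits has mean $\binom vj/\binom\ell j$. So $\mathbb E[H\mid V=v]=\Psi(v)$ for a polynomial $\Psi$ of degree at most $k$.

Let $\|\Psi\|$ be its maximum modulus on $[0,\ell]$. Markov's polynomial inequality gives $|\Psi'|\le2k^2\|\Psi\|/\ell$ there. Each point is within $1/2$ of an integer, so $\|\Psi\|\le\max|H|+k^2\|\Psi\|/\ell$. Since $k^2/\ell\le2\theta\le1/2$, we get $\|\Psi\|\le2\max|H|$. As $h$ is a function of $V$ and $\mathbb EV=\ell\rho$,

$$|\operatorname{Cov}(H,h)|\le\mathbb E|\Psi(V)-\Psi(0)|\le4k^2\rho\max|H|\le4\kappa\theta\max|H|.\qquad\square$$

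**Lemma 4.** *Let $W_0,W_1,\dots,W_r$ be independent, with $r\le R$. Let $G$ be a random variable with $|G|\le3\cdot2^M$. Then*

$$\sum_{j=1}^r\mathbb E\big|\mathbb E[G\mid W_0,W_j]-\mathbb E[G\mid W_0]\big|\le R^{3/4}\,\mathbb E|G|+1.$$

*Proof.* Let $\sigma_j$ be the sign of the $j$-th difference, and let $X=\sum_j(\sigma_j-\mathbb E[\sigma_j\mid W_0])$. The left side equals $\mathbb E[GX]$. Given $W_0$, the summands of $X$ are independent and centered. Hoeffding's inequality gives $\mathbb P[|X|>R^{3/4}]\le2e^{-\sqrt R/2}$. Since $|X|\le2R$, this event contributes at most $12R\,2^Me^{-\sqrt R/2}=o(1)$. □

We now define the neighbours of a point. For $j\in B(b)$, let $p^{+j}=(a,b\cup Q,x)$, where $Q$ is a uniformly random subset of $T_j$. For $i\in A(a)$, let $p^{-i}=(a\setminus Q,b,x)$, where $Q$ is a uniformly random subset of $T_i$. Then $p^{-i}\le p\le p^{+j}$.

The event $j\in B(b)$ has probability $2^{-w}$, and conditionally on it $p^{+j}$ is uniform. Thus, for any function $F$,

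$$\mathbb E_p\sum_{j\in B(b)}\mathbb E_QF(p^{+j},j)=\frac\lambda R\sum_{j=1}^R\mathbb E_pF(p,j).\tag{6}$$

The same identity holds for the points $p^{-i}$.

Call an outcome of $p^{+j}$ or $p^{-i}$ *usable* if it lies in $\Omega$ and differs from $p$. Let $\Omega_0$ be the set of regular $p\in\Omega$ for which each $p^{+j}$ and each $p^{-i}$ is usable with probability at least $1/2$.

Apply (6) to the indicator of the complement of $\Omega$. It shows that the points having a neighbour that leaves $\Omega$ with probability above $1/4$ have total probability at most $8\lambda/N$. Also, $Q$ is empty with probability $2^{-w}$. By Lemma 1(II),

$$\mathbb P_p[\Omega_0]\ge1-\epsilon.\tag{7}$$

Put $J(p)=A(a)\times B(b)$. Let $H_p$ be the conditional expectation of $g_{\mathbf Z}(p)$ given the blocks of $J(p)$. We write $\max_e$ and $\mathbb E_e$ for the maximum and the mean over the contents of block $e$, with all other bits fixed.

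**Lemma 5.** $\displaystyle\ \mathbb E_p\Big[\mathbb I\{p\in\Omega_0\}\sum_{e\in J(p)}\mathbb E\max\nolimits_e|H_p|\Big]\le33\lambda^2 .$

*Proof.* (I) A TYPICAL COLUMN HAS LITTLE EFFECT. For any point $p'=(a,b',x)$ and any $j\in[R]$, let $H_{p',j}$ be the conditional expectation of $g_{\mathbf Z}(p')$ given the blocks of $A(a)\times(B(b')\cup\{j\})$. Put

$$\Delta(p',j)\triangleq\mathbb E|H_{p',j}-H_{p'}|.$$

This vanishes for $j\in B(b')$. Apply Lemma 4 with $W_0$ the blocks of $J(p')$, and with $W_j$ the blocks of $A(a)\times\{j\}$ for $j\notin B(b')$. Averaging over $p'$ gives

$$\frac1R\sum_{j=1}^R\mathbb E_{p'}\Delta(p',j)\le4R^{-1/4}.\tag{8}$$

(II) COMPARISON WITH A HIGHER POINT. Fix $p\in\Omega_0$, a pair $e=(i,j)\in J(p)$ and a usable outcome $p'=(a,b',x)$ of $p^{+j}$. The sets indexed by $B(b)$ are disjoint and $Q\neq\emptyset$, so $B(b')=B(b)\setminus\{j\}$. Hence $H'\triangleq H_{p',j}$ and $H_p$ are conditioned on the same bits. By (1), $H_p\le H'+1$ for every value of these bits.

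At most $D$ blocks are involved, $p'\in\Omega$, and $\Lambda/2\le|I(x)|\le2\Lambda$. So the terms of $H'$ of degree above $k$ in block $e$ sum to at most $\delta(p')$ in absolute value. Their mean under $\mathbb E_e$ is zero. Applying Lemma 3(I) to the other terms yields

$$\max\nolimits_eH_p\le1+\mathbb E_eH'+\Gamma\,\mathbb E_e|H'-\mathbb E_eH'|+2\Gamma\delta(p').$$

Since $H_{p'}$ does not depend on block $e$, we have $\mathbb E|H'-\mathbb E_eH'|\le2\Delta(p',j)$. Taking positive parts and expectations gives

$$\mathbb E(\max\nolimits_eH_p)_+\le F(p',j)\triangleq1+\mathbb E|g_{\mathbf Z}(p')|+2\Gamma\Delta(p',j)+2\Gamma\delta(p').$$

(III) AVERAGING. Since $F\ge0$ and usable outcomes have probability at least $1/2$, the left side is at most $2\,\mathbb E_QF(p^{+j},j)$. There are at most $2\lambda$ choices of $i$. By (6), (8) and Lemma 2,

$$\mathbb E_p\Big[\mathbb I\{p\in\Omega_0\}\sum_{e\in J(p)}\mathbb E(\max\nolimits_eH_p)_+\Big]\le4\lambda^2\big(4+8\Gamma R^{-1/4}+2\Gamma2^{-kw/8}\big).$$

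By (5), the right side is $16\lambda^2+o(1)$.

Now exchange rows and columns and use $p^{-i}$. Condition (1) then gives $-H_p\le-H'+1$, so the same bound holds for $(\max_e(-H_p))_+$. Adding the two bounds proves the lemma. □

### 4.5 Necessary Model Size

**Theorem 2.** *For every $\epsilon_0>0$ and $\alpha\ge1$ there is $c>0$ with the following property. For all large $M$ there is a random isotonic function $f:[0,1]^M\to\{0,1\}$ such that the statements below hold for every model $\mathcal G$ of size $\exp(cM/\log M)$. The infima run over all admissible $g\in\mathcal G$.*

*(I) For the absolute and the squared error,*

$$\mathbb E\inf_g\|g-f\|_1\ge\tfrac12-\epsilon_0,\qquad\mathbb E\inf_g\|g-f\|_2^2\ge\tfrac14-\epsilon_0 .$$

*(II) Let $\mathbb P[Y=1\mid\mathbf S]=\frac14+\frac12f(\mathbf S)$, and let $\mathcal L(g)$ be the expected log loss of the forecast $1/(1+e^{-g(\mathbf S)})$. Then $\mathbb E\inf_g\mathcal L(g)\ge\log2-\epsilon_0$.*

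*Proof.* Take $f=f_{\mathbf Z}$, with $\epsilon$ small in terms of $\epsilon_0$ and $\theta\le\epsilon/(200\kappa\lambda^2)$. We first show that every selection $g_{\mathbf z}$ as in Section 4.3 satisfies

$$\mathbb E_p\Big[\mathbb I\{p\in\Omega_0\}\,\big|\mathbb E[g_{\mathbf Z}(p)(f_{\mathbf Z}(p)-\mu(p))]\big|\Big]\le\epsilon.\tag{9}$$

Fix $p\in\Omega_0$, and let $h_e$ be the maximum of the bits in block $e$. By (3), $f_{\mathbf Z}(p)$ is a function of the independent bits $h_e$, $e\in J(p)$. Revealing them in a fixed order gives the martingale decomposition

$$f_{\mathbf Z}(p)-\mu(p)=\sum_{e\in J(p)}\zeta_e\,(h_e-\mathbb Eh_e),$$

where $|\zeta_e|\le1$ and $\zeta_e$ depends only on earlier bits.

We may replace $g_{\mathbf Z}(p)$ by $H_p$ in (9). For each $e$, fix the other blocks and remove from $H_p$ its terms of degree above $k$ in block $e$. This changes $H_p$ by at most $\delta(p)$. Lemma 3(II) then gives

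$$\big|\mathbb E[H_p\,(f_{\mathbf Z}(p)-\mu(p))]\big|\le\sum_{e\in J(p)}\Big(4\kappa\theta\big(\mathbb E\max\nolimits_e|H_p|+\delta(p)\big)+\delta(p)\Big).$$

By Lemmas 2 and 5, the left side of (9) is at most $132\kappa\theta\lambda^2+o(1)\le\epsilon$.

The quantities $f$, $\mu$ and $\mathbb I_{\Omega_0}$ depend on the scores only through $p$. So (9) gives $|\mathbb E\int_{\Omega_0}g_{\mathbf Z}(f-\mu)|\le\epsilon$ for the original functions on $[0,1]^M$.

(I) ABSOLUTE AND SQUARED ERROR. Choose $g_{\mathbf z}$ within $\epsilon$ of the first infimum and no worse than the zero function. Then $\|g_{\mathbf z}\|_1\le2$. On $\Omega_0$, Lemma 1(III) gives $|f-\mu|\le\frac12+\epsilon$ and $\mathbb E[f(f-\mu)]=\mu(1-\mu)\ge\frac14-\epsilon^2$. By (7) and (9),

$$(\tfrac12+\epsilon)\,\mathbb E\|f-g_{\mathbf Z}\|_1\ge\mathbb E\int_{\Omega_0}(f-g_{\mathbf Z})(f-\mu)\ge(1-\epsilon)(\tfrac14-\epsilon^2)-\epsilon .$$

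For small $\epsilon$ this proves the first bound. The second follows from $\|\cdot\|_2\ge\|\cdot\|_1$ and Jensen's inequality.

(II) LOG LOSS. Given the scores, the expected loss is

$$\log\big(2\cosh(g/2)\big)-\tfrac12g\,(f-\tfrac12)\ \ge\ |g|/4 .$$

Choose $g_{\mathbf z}$ within $\epsilon$ of the infimum and with $\mathcal L(g_{\mathbf z})\le\mathcal L(0)=\log2$. Then $\|g_{\mathbf z}\|_1\le4\log2<3$. We discard the nonnegative loss outside $\Omega_0$ and write $f-\frac12=(f-\mu)+(\mu-\frac12)$. By (7), (9) and Lemma 1(III),

$$\mathbb E\mathcal L(g_{\mathbf Z})\ge(1-\epsilon)\log2-\tfrac12(\epsilon+3\epsilon).$$

For small $\epsilon$ this proves the claim. □

Part (I) also holds with continuous targets in $\mathcal F$, as assumed by Wang and Liu [2020]. Indeed, extend (3) multilinearly and replace each threshold at $1/2$ by a steep ramp. The result is continuous and isotonic, and it differs from $f$ on a set of arbitrarily small measure.

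## 5 Model Comparison

### 5.1 Number of Features

Theorems 1(I) and 2(I) determine the size of the best constrained linear model up to logarithmic factors in the exponent.

**Corollary 1.** *For each fixed $0<\epsilon<1/4$ there are $c,C>0$ such that, for large $M$,*

$$\frac{cM}{\log M}\le\log N_\epsilon(M)\le CM\log M .$$

The lower bound counts variables only. It thus applies to linear, semidefinite and semi-infinite programs with any number of constraints, provided that the fitted function is linear in the variables.

### 5.2 Order of Interactions

**Corollary 2.** *For every $\epsilon_0>0$ there is $c'>0$ such that the following holds for large $M$ and $d=\lfloor c'M/(\log M\log\log M)\rfloor$. Some $f\in\mathcal F$ satisfies $\|g-f\|_2^2\ge\frac14-\epsilon_0$ for every admissible $g$ that is a sum of integrable functions of at most $d$ scores each. This includes all isotonic polynomials of total degree at most $d$.*

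*Proof.* For type (A), the proof of Theorem 2 uses only the dimension of the space after conditioning on $p$. Here conditioning gives multilinear polynomials of degree at most $d$. Their dimension is at most $(eM/d)^d=\exp(O(d\log\log M))$, which is at most $N$ for small $c'$. □

Without the constraint, interactions of order $O(\sqrt M)$ suffice, by the proof of Theorem 1(II).

### 5.3 Training Size

Suppose an estimator returns an admissible function in the span of at most $\exp(cM/\log M)$ features chosen without looking at the labels. These features are independent of $\mathbf Z$. By Theorem 2(I), the estimator has excess Brier risk at least $1/4-\epsilon_0$ for some $f\in\mathcal F$. In particular, an isotonic kernel expansion centered at the $n$ training scores needs $n>\exp(cM/\log M)$ to do better, whatever the kernel.

By contrast, the orthogonal series estimator in the space of Theorem 1(II) has variance at most the dimension divided by $n$. Projecting it onto the closed convex set $\mathcal F$ makes it isotonic without increasing its error. For fixed $\epsilon$, this gives risk at most $2\epsilon$ with $n=\exp(O(\sqrt M\log M))$. Table 1 summarizes the comparison.

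| Model | Number of features | Worst-case squared approximation error |
|---|---|---|
| Isotonic Bernstein polynomials | $\exp(O(M\log M))$ | at most $\epsilon$ |
| Any linear model constrained to be isotonic or $[0,1]$-valued | $\exp(cM/\log M)$ | at least $1/4-\epsilon$ |
| Unconstrained model, then isotonic projection | $\exp(O(\sqrt M\log M))$ | at most $\epsilon$ |

Table 1: Model comparison for fixed $\epsilon$ and large $M$.

## 6 Conclusions

Building isotonicity into a linear calibration model raises the number of features needed from $\exp(\tilde O(\sqrt M))$ to $\exp(M^{1+o(1)})$. Below size $\exp(cM/\log M)$, the constrained model is barely better than a constant in the worst case. A flexible isotonic fusion method with far fewer parameters must therefore use a nonlinear step.

The bound concerns independent scores. For a score distribution that dominates $\vartheta$ times the uniform one, the bounds in Theorem 2(I) persist with the factor $\vartheta$. Future work includes closing the factor $\log^2M$ between the exponents in Corollary 1, and deciding whether clipping the output of an isotonic linear model avoids the lower bound for all targets.

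## References

[Aubin-Frankowski and Szabó, 2020] P.-C. Aubin-Frankowski and Z. Szabó. Hard shape-constrained kernel machines. In *Proc. of NeurIPS'20*, 2020.

[Belovs and Blais, 2016] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. In *Proc. of STOC'16*, 2016.

[Black, 2023] H. Black. Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. arXiv:2310.12375, 2023.

[Blum *et al.*, 1998] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions. In *Proc. of FOCS'98*, 1998.

[Bshouty and Tamon, 1996] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43(4):747–770, 1996.

[Canini *et al.*, 2016] K. Canini, A. Cotter, M. Gupta, M. Milani Fard, and J. Pfeifer. Fast and flexible monotonic functions with ensembles of lattices. In *Proc. of NIPS'16*, 2016.

[Chen *et al.*, 2017] X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: New lower bounds for testing monotonicity and unateness. In *Proc. of STOC'17*, 2017.

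[Curmei and Hall, 2020] M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853, 2020.

[Gupta *et al.*, 2016] M. Gupta, A. Cotter, J. Pfeifer, et al. Monotonic calibrated interpolated look-up tables. *Journal of Machine Learning Research*, 17, 2016.

[Harms and Yoshida, 2022] N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. In *Proc. of ICALP'22*, 2022.

[Hinrichs *et al.*, 2011] A. Hinrichs, E. Novak, and H. Woźniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. *Journal of Approximation Theory*, 163, 2011.

[Konovalov and Leviatan, 2003] V. Konovalov and D. Leviatan. Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. *Israel Journal of Mathematics*, 133, 2003.

[Kunsch, 2019] R. Kunsch. The difficulty of Monte Carlo approximation of multivariate monotone functions. *Journal of Approximation Theory*, 241, 2019.

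[Lange and Vasilyan, 2023] J. Lange and A. Vasilyan. Agnostic proper learning of monotone functions: Beyond the black-box correction barrier. In *Proc. of FOCS'23*, 2023.

[Lange *et al.*, 2022] J. Lange, R. Rubinfeld, and A. Vasilyan. Properly learning monotone functions via local reconstruction. arXiv:2204.11894, 2022.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Razborov, 2003] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1):145–159, 2003.

[Sherstov, 2011] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

[Talagrand, 1996] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

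[Wang and Liu, 2020] Y. Wang and X. Liu. Multivariate probability calibration with isotonic Bernstein polynomials. In *Proc. of IJCAI'20*, 2020.

[Westling *et al.*, 2020] T. Westling, M. van der Laan, and M. Carone. Correcting an estimator of a multivariate monotone function with isotonic regression. *Electronic Journal of Statistics*, 14(2), 2020.
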